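# Lower Bounds for Rough Approximations of Categorial Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buszkowski [1] showed that unification computes the lower and the upper approximation of a language from a finite sample, relative to the $k$-valued categorial grammars on a lexicon $\Sigma$. We study how complex these sets are. For functor-argument structures and the one-word sample $\{a\}$, deciding whether the upper approximation meets the language of a given nondeterministic tree automaton is PSPACE-complete if $k|\Sigma|=2$, NEXPTIME-complete if $k|\Sigma|=3$, and EXPSPACE-complete if $k|\Sigma|\ge4$. In the last case the smallest common structure can be of triply exponential size. Exponential space and triply exponential size suffice for all samples. For strings and rigid grammars, we give a single sentence on two letters whose lower approximation is not context-free.

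## 1. Introduction

A finite sample seldom determines a language. Given a class of grammars, however, it divides the expressions into three groups: those generated by every grammar compatible with the sample, those generated by some but not all, and those generated by none. In the terminology of rough sets [13], the first group is the *lower approximation* of the unknown language, and the first two together form its *upper approximation*.

Buszkowski [1] introduced these notions into grammar learning. He proved that the unification procedures of [2, 10] compute both sets for many classes of categorial grammars, including the $k$-valued ones. For functor-argument structures, the lower approximation is a regular tree language, whereas the upper approximation is only shown to be recursive. For strings, he asks for examples of lower approximations which are not context-free.

A membership test tells the learner whether one completely specified sentence is still possible. It does not tell whether some sentence of a given form is possible, for instance a completion of a partly known sentence. If the form is described by a tree automaton, this is a question about infinitely many unification problems.

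In this paper we show that the question is decidable in exponential space, and that this bound is optimal. It is attained for a sample consisting of one word, as soon as a grammar may have four lexical entries. We also find the exact complexity for this sample with two and three entries. So the Turing machine of [1] can be replaced by a description which answers all such questions, but not by a tractable one. Finally, we answer the question about strings with the sample $\{a^3ba^3ba^3\}$.

The closest earlier lower bounds known to us concern explicitly listed data. Costa Florêncio [4, 5] proved NP-hardness of consistent learning for $k$-valued grammars, $k\geq 2$, and for rigid grammars learned from strings; parameterized versions appear in [6]. Marciniec [12] unifies infinite sets of types, all of which must be respected, while in our problem one member of an infinite set has to be chosen. Seginer [15] gave a linear-time algorithm for learning rigid grammars on two letters from strings. The first part of the proof of theorem 6.3 solves one instance of his problem directly.

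Sections 2 and 3 introduce grammars and approximations. Section 4 gives the reductions, and section 5 the algorithms. The main results are collected in section 6.

## 2. Categorial grammars

*Types* are built from atoms, among them the principal type $S$, by means of $/$ and $\backslash$. *Structures* on a finite lexicon $\Sigma$ are its elements and the expressions $(XY)_1$, $(XY)_2$, where $X,Y$ are structures. The index shows which part is *the functor*; the other part is *the argument*.

A *grammar* $G$ assigns finitely many types to each element of $\Sigma$. If $X$ has type $A/B$ and $Y$ has type $B$, then $(XY)_1$ has type $A$. If $X$ has type $B$ and $Y$ has type $B\backslash A$, then $(XY)_2$ has type $A$. We write $L_f(G)$ for the set of structures of type $S$, and $L(G)$ for the set of their underlying strings. $G$ is *$k$-valued* if no element of $\Sigma$ receives more than $k$ types, and *rigid* if it is 1-valued.

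Following Kanazawa [10], we reduce $k$-valued grammars to rigid ones. Put
$$E=\Sigma\times\{1,\dots,k\},\qquad s=|E|=k|\Sigma|.$$
The elements of $E$ are called *entries*. Numbering the types of each word turns a $k$-valued grammar on $\Sigma$ into a rigid grammar on $E$. Erasing the numbers gives back its structures.

The *residues* of a type $T$ are defined as follows. Put $T_0=T$. If $T_{i-1}$ is $A/B$ or $B\backslash A$, then $T_i=A$, and we say that *slot $i$* of $T$ has type $B$ and *direction* 1 or 2, respectively. Residues decrease in length, so they are pairwise distinct. In a rigid grammar, $v_i$ denotes the $i$-th residue of the type of $v$.

Every structure arises in a unique way by applying a lexical element, its *head*, successively to some arguments $Y_1,\dots,Y_m$. We call $m$ its *arity*. The $m$ functor indices form its *direction word*. Induction on $m$ gives the following.

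**Lemma 2.1.** Let a structure with head $v$ and arity $m$ have a type in a rigid grammar. Then this type is $v_m$, the direction word lists the directions of slots $1,\dots,m$ of $v$, and the $i$-th argument has the type of slot $i$.

Fix a structure $X$ typed by a rigid grammar. We say that slot $i$ of $b$ *points to* $c_j$ if $X$ has a substructure with head $b$ and arity at least $i$, and in every such substructure the $i$-th argument has head $c$ and arity $j$. The next lemma is the source of our strongest lower bound.

**Lemma 2.2.** If slot $i$ of $b$ points to $c_j$, and slot $j'$ of $c$ points to $b_e$, then $j<j'$ iff $i\le e$.

**Proof:**
Let $j<j'$. Then $b_e$ is a proper subtype of $c_j$, which is a proper subtype of $b_{i-1}$. Hence $e\ge i$.

Let $j\ge j'$. Take a smallest substructure with head $b$ and arity at least $i$. The $j'$-th argument of its $i$-th argument is smaller, and has head $b$ and arity $e$. Hence $e<i$. □

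## 3. Approximations and patterns

For a finite set $D$ of structures, $\mathrm{LA}_k(D)$ is the intersection, and $\mathrm{UA}_k(D)$ the union, of all languages $L_f(G)\supseteq D$ such that $G$ is a $k$-valued grammar on $\Sigma$. (The notation of [1] also mentions the unknown language, on which these sets do not depend.) For strings, one uses $L(G)$ instead.

A *pattern* $\mathcal A$ is a nondeterministic bottom-up tree automaton. It has a finite set $Q$ of states, transitions $v\to q$ and $(q'q'')_\delta\to q$ with $\delta\in\{1,2\}$, and, without loss of generality, one final state. Its size is the number of states and transitions. We study the *possibility problem*:
$$\text{is }\ \mathrm{UA}_k(D)\cap L(\mathcal A)\ \text{ nonempty?}$$
For fixed $k,\Sigma,D$, the same question about $\mathrm{LA}_k(D)$ takes polynomial time, since this set is regular [1].

We consider an example. Let $\Sigma=\{a,b\}$, $k=1$, $D=\{a\}$, so that $a$ has type $S$. Let $\mathcal A$ accept the structures in which $b$ is applied to $Y_1,\dots,Y_n$, $n\ge1$, each $Y_i$ is $b$ applied to one or more copies of $a$, and all directions are 1.

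If such a structure has type $S$, then $b$ has exactly $n$ slots. Slot 1 is filled by $a$ inside $Y_1$, so it has type $S$. Thus $Y_1$ has type $S$ and arity $n$. Consequently all slots have type $S$, and all $Y_i$ have arity $n$. The strings underlying $\mathrm{UA}_1(D)\cap L(\mathcal A)$ are therefore exactly $b(ba^n)^n$, $n\geq1$.

This language is not indexed [9]. Context-free tree languages are closed under intersection with regular ones and have indexed yields [14]. So $\mathrm{UA}_1(\{a\})$ is not even a context-free tree language.

## 4. Encoding computations in types

In this section $k$ and $\Sigma$ are fixed, $a\in\Sigma$, $D=\{a\}$ and $s\ge2$. The entry $o=(a,k)$ is reserved for the type $S$. The other entries are called *names*.

Each reduction uses an alphabet $\Gamma$ and $m$ patterns, called *tests*. The alphabet contains all names $u$, a symbol $\hat u$ for each name, and the symbols $0,1,\#,\dashv$. We code the symbols of $\Gamma$ by distinct direction words of length $\ell=m+s+|\Gamma|$.

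- The *label* of a structure is the word on $\Gamma$ coded by its direction word, if there is one.
- A structure *is named* $u=(v,i)$ if its head is $v$ and its direction word begins with the code of $u$.
- The *link* at an occurrence of $\hat u$ in the label is the argument in the last of the $\ell$ places coding this occurrence.

Given the tests, let $\mathcal A$ accept $X$ iff:

(A1) the first $m$ arguments of $X$ pass the respective tests,

(A2) the next $s-1$ arguments carry the $s-1$ names, in a fixed order,

(A3) in every substructure of $X$, every link at $\hat u$ is named $u$.

To check (A3), an automaton stores the head, the name and the unfinished code word. For (A1) and (A2) it guesses which argument it is reading, using a disjoint union of automata. Hence $\mathcal A$ can be built in time polynomial in $|\Gamma|$ and the total size of the tests.

Every test will demand a particular name, and a label ending with its only occurrence of $\dashv$.

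**Lemma 4.1.** Let $X\in\mathrm{UA}_k(\{a\})\cap L(\mathcal A)$. The leaves of $X$ can be numbered so that $X$ is typed by a rigid grammar on $E$, and:

(i) every substructure named $u$ has head $u$,

(ii) all tested arguments named $u$ have the same label $w_u$, and every $\dashv$-free label of a substructure named $u$ is a prefix of $w_u$,

(iii) the slot of $u$ holding the link at an occurrence of $\hat v$ in $w_u$ points to a residue of $v$.

In (ii) and (iii), $u$ is any name demanded by a test.

**Proof:**
Take a $k$-valued grammar generating $a$ and $X$. The codes of names are distinct and of equal length. By (A2), each word needs a separate non-atomic type for each of its names. Together with the type $S$ of $a$, these exhaust the available types. Number them accordingly. This gives (i).

By lemma 2.1, any two labels of structures with head $u$ are comparable as prefixes. This gives (ii).

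Every substructure with head $u$ which fills the slot in (iii) has a functor part (possibly itself) whose label is the corresponding prefix of $w_u$. By (A3), the argument in this slot has head $v$. Its type is the type of the slot, which determines its arity. □

Conversely, we shall build structures from words $w_u$, one for each name and beginning with that name. For a name not occurring in the tests, $w_u=u$. For each occurrence of $\hat v$ in these words we choose a nonempty prefix of $w_v$, its *target*.

The type of $u$ is to have the directions coding $w_u$ and the last residue $S$. The slot of a link whose target has $j$ symbols is to have type $v_{\ell j}$. All other slots have type $S$. Suppose that the slots can be listed in two ways, each respecting their order within every type, so that:

(O1) in the first list, each link precedes all slots of $v$ lying after its target,

(O2) in the second list, each link follows all slots of its target.

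Then the types are well defined, by backward induction along the first list. By forward induction along the second, each residue $u_i$ is the type of a structure with head $u$ and arity $i$: fill each link with the structure for its target, and each other slot with $a$.

Let $Z_u$ be the structure so obtained with label $w_u$. It has type $S$. Suppose that each test is passed by the appropriate $Z_u$. In one of these structures, replace the first $m+s-1\le\ell$ arguments, all equal to $a$, by the structures $Z_u$ needed for (A1) and (A2). Erasing the numbers gives a member of $\mathrm{UA}_k(\{a\})\cap L(\mathcal A)$.

We use standard tiling problems. A *tile* is a unit square with coloured edges. An instance consists of a finite set of tiles, a colour for each of the four sides of a rectangle, and a number $n\ge1$ in unary. Put $N=2^n$. In a *tiling*, adjacent tiles agree on their common edge, and boundary edges have the prescribed colours. The existence of a tiling of the $N\times N$ square is NEXPTIME-hard. The existence of a tiling of width $N$ and some height $h\ge1$ is EXPSPACE-hard. Both facts come from writing successive configurations of a Turing machine in successive rows [3, 7].

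Tiles and colours are added to $\Gamma$ as new symbols. We enumerate positions by the usual device of checking each bit of a counter separately. Consider a list of records, each beginning with a binary *address* of a fixed length, least significant bit first. The list is *$p$-correct* if:

- its first address consists of zeros,
- its last address, and no other, consists of ones,
- bit $p$ changes from one address to the next exactly when bits $1,\dots,p-1$ of the former are all 1.

A word automaton of polynomial size checks this. A list which is $p$-correct for all $p$ contains each address exactly once, in increasing order.

**Lemma 4.2.** Let $s\ge4$. From a tiling instance one can construct in polynomial time a pattern $\mathcal A$ such that $\mathrm{UA}_k(\{a\})$ meets $L(\mathcal A)$ iff there is a tiling of width $N$.

**Proof:**
Fix three names $b,c,d$. Number the horizontal grid lines $0,\dots,h$, so that row $i$ lies between lines $i-1$ and $i$. The type of $b$ will hold the rows, that of $c$ the odd lines, and that of $d$ the even lines. Addresses have $n$ bits. For each $p=1,\dots,n$ there are three tests.

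*Test $(b,p)$.* The structure is named $b$ and has a label
$$b\,\rho_1\#\rho_2\#\cdots\rho_h\#\dashv,\qquad h\ge1.$$
Each $\rho_i$ is a $p$-correct list of records $x\,t\,\hat c\,\hat d$, where $x$ is an address and $t$ a tile. Neighbouring tiles within a row match, and all four boundary conditions hold. In each record, the link at $\hat c$ has a $\dashv$-free label ending with $y\kappa$. Here $y$ is an address agreeing with $x$ in bit $p$, and $\kappa$ is the colour of the edge of $t$ lying on an odd line. The same holds for $\hat d$ and the edge lying on an even line.

*Test $(c,p)$.* The structure is named $c$ and has a label
$$c\,\beta_1\hat b\,\beta_2\hat b\cdots\hat b\,\beta_g\dashv,\qquad g\geq 1.$$
Each *block* $\beta_j$ is a $p$-correct list of records $y\kappa$, where $\kappa$ is a colour. Each link at a *separator* $\hat b$ has a $\dashv$-free label which ends with $\#$ and contains an even number of symbols $\#$.

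*Test $(d,p)$* is the same, with the name $d$ and an odd number of symbols $\#$.

In each test, a word automaton of polynomial size runs along the direction word. About a link it needs only the state reached by another such automaton on the direction word of that link. So the tests are patterns of polynomial size.

Assume that $X\in\mathrm{UA}_k(\{a\})\cap L(\mathcal A)$, and apply lemma 4.1. Every row of $w_b$ and every block of $w_c,w_d$ lists each address once. By (iii), a given link has the same target in all tests. Hence the $\hat c$-link of a tile leads to a record of $w_c$ with the same whole address and the appropriate colour.

It remains to check that vertically adjacent tiles match. Let $j<h$ be odd. Every separator of $w_c$ points to the end of an even-numbered row of $w_b$. Rows $j$ and $j+1$ lie on the same side of that place. By lemma 2.2, the targets of all their $\hat c$-links lie on the same side of the separator. As this holds for every separator, these targets lie in one block. Two tiles with the same address in rows $j,j+1$ thus lead to the same record, and agree on line $j$. For even $j$, use $d$. So $w_b$ describes a tiling.

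Conversely, take a tiling of height $h$. Write its rows $\rho_1,\dots,\rho_h$ in $w_b$. Write its lines $\gamma_0,\dots,\gamma_h$ as blocks, the odd ones in $w_c$ and the even ones in $w_d$. The links of a tile lead to the records of its two horizontal edges. Let $\sigma_j$ be the separator between $\gamma_j$ and $\gamma_{j+2}$, for $j\le h-2$. Its target ends with the symbol $\#$ after $\rho_{j+1}$.

Count each $\#$ with the preceding row, and put all initial names first and all symbols $\dashv$ last. Then the list
$$\rho_1,\gamma_0,\sigma_0,\ \ \rho_2,\gamma_1,\sigma_1,\ \ \dots,\ \ \rho_h,\gamma_{h-1},\gamma_h$$
satisfies (O1), and the list
$$\gamma_0,\gamma_1,\rho_1,\ \ \sigma_0,\gamma_2,\rho_2,\ \ \dots,\ \ \sigma_{h-2},\gamma_h,\rho_h$$
satisfies (O2). The resulting structures $Z_b,Z_c,Z_d$ pass their tests. □

**Lemma 4.3.** For $D=\{a\}$, the possibility problem is PSPACE-hard if $s\ge2$, and NEXPTIME-hard if $s\ge3$.

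**Proof:**
It is PSPACE-hard to decide whether given deterministic word automata $M_1,\dots,M_m$ on $\{0,1\}$ accept a common word [11]. Let test $i$ demand the name $b$ and a label $bw\dashv$ with $w\in L(M_i)$. By lemma 4.1, all tests see the same $w$. Conversely, a common word gives a structure, since there are no links.

For $s\ge3$ we encode tilings of the square. A cell is given by $2n$ bits. The word $w_c$ consists of $c$, a list of records $z\,t$ with a cell $z$ and a tile $t$, and $\dashv$. There are $2n$ tests for $c$, checking this form and $p$-correctness. So $w_c$ is the table of a function $f$ from cells to tiles.

The word $w_b$ consists of $b$, a list of records $x\,t\,t'\hat c\,\hat c$, and $\dashv$. The address $x$ has $4n$ bits and is read as the bitwise interleaving of two cells $z,z'$. There are $4n$ tests for $b$. Test $p$ checks this form, $p$-correctness, and two conditions on each record:

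- The tiles $t$ at $z$ and $t'$ at $z'$ respect the boundary colours, and match if the cells are adjacent. Since the bits are interleaved, a small automaton recognizes adjacency.
- If bit $p$ belongs to $z$, then the first link has a $\dashv$-free label ending with a record whose tile is $t$ and whose cell agrees with $z$ in this bit. If it belongs to $z'$, the same holds for the second link, $t'$ and $z'$.

By lemma 4.1, the tests force $t=f(z)$ and $t'=f(z')$ for all pairs of cells. So $f$ is a tiling. Conversely, a tiling gives such words. For (O1), list $w_b$ before $w_c$; for (O2), after it. □

## 5. Searching for a grammar

Now let $k,\Sigma,D,\mathcal A$ be arbitrary. Take the disjoint union of $\mathcal A$ and of patterns accepting the single members of $D$. Let every entry $(v,i)$ inherit the transitions of $v$. Denote the set of states by $Q$, and the set of the final states of these patterns by $F$. The possibility problem becomes:

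(P) is there a rigid grammar on $E$ in which every $q\in F$ is reached by some structure of type $S$?

A *certificate* consists of the following data.

1. A tree with nodes $0,\dots,r$ and root 0. Each node $j>0$ has a parent smaller than $j$, an *argument node* $g(j)<j$, and a direction.
2. A node $\lambda(v)$ for each entry $v$. Every leaf is of this form.
3. A set of pairs (node, state), called *facts*, which includes $(0,q)$ for all $q\in F$.
4. One *justification* for each fact $(i,q)$. It is either a transition $v\to q$ with $\lambda(v)=i$, or a pair of facts $(j,q')$, $(g(j),q'')$, called *premises*. In the latter case $j$ is a child of $i$, and a transition with the direction of $j$ combines a functor in state $q'$ and an argument in state $q''$ into $q$.

The *dependency graph*, with edges from facts to their premises, must be acyclic.

**Lemma 5.1.** (P) has a positive answer iff a certificate exists. A certificate with $r+1$ nodes yields structures of height at most $(r+1)|Q|$.

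**Proof:**
Given a certificate, put $\tau_0=S$. For a child $j$ of $i$, let $\tau_j$ be $\tau_i/\tau_{g(j)}$ or $\tau_{g(j)}\backslash\tau_i$, according to its direction. Assign $\tau_{\lambda(v)}$ to $v$. By induction along the dependency graph, each fact $(i,q)$ gives a structure of type $\tau_i$ reaching $q$. Its height is bounded by the number of facts.

Conversely, fix a grammar and one suitable structure for each $q\in F$. Define $T^*$ recursively. If $T$ is not the type of a functor in these structures, put $T^*=S$. Otherwise put $(A/B)^*=A^*/B^*$ and $(B\backslash A)^*=B^*\backslash A^*$. Apply this map to the grammar, and assign $S$ to unused entries. The structures keep type $S$. The new grammar is *reduced*: every residue other than $S$ is the type of a functor in the chosen structures. So every slot type is the type of a substructure, and hence a residue.

Take the distinct residues, ordered by length, as nodes. The parent of $A/B$ or $B\backslash A$ is $A$, and its argument node is $B$. Let $\lambda(v)$ be the type of $v$. Let $(T,q)$ be a fact if some structure of type $T$ reaches $q$. Justify it by the last step of a run on a smallest such structure. Premises have smaller structures, so there is no cycle. □

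**Lemma 5.2.** (P) is decidable in exponential space. If a certificate exists, there is one with doubly exponentially many nodes.

**Proof:**
We guess a certificate node by node. There is a token for each entry $v$, which travels from the root to $\lambda(v)$. A node is *open* if it holds a token, and *closed* otherwise. At the start, all tokens are at node 0, whose facts are guessed.

In one step we create a child $j$ of an open node $i$, and move a nonempty set of tokens from $i$ to $j$. We guess the direction, the argument node and the facts of $j$. We also justify, by means of $j$, some facts of $i$ not justified before. If $i$ becomes closed, all its facts must now be justified. We may stop when all remaining facts can be justified by transitions $v\to q$, with the token of $v$ at the node concerned. Every certificate can be produced in this way.

It remains to check acyclicity without storing all nodes. The *profile* of a node lists the states of its facts and, for each of these facts, the facts at open nodes reachable from it by paths of length $\ge0$ in the current graph. We refer to open nodes by their tokens. There are at most $s$ of them, so there are at most $2^{|Q|+s|Q|^2}$ profiles.

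Every new edge starts at a fact of the open node $i$, and ends at a fact of $j$ or $g(j)$. The facts of $j$ have no outgoing edges yet. Cut a new cycle, or a new path to a fact at an open node, at its new edges. Each piece is an old path ending at a fact of an open node, or a single fact of $j$. Therefore:

- the new edges and the profile of $g(j)$ determine whether a cycle arises;
- these data, the move of the tokens and the old profile of any node determine its new profile.

So it suffices to store the open nodes, with their tokens, profiles and unjustified facts, and the *set* of profiles of closed nodes. A closed argument node is chosen by choosing its profile. This takes exponential space, and Savitch's theorem removes the nondeterminism. A shortest successful run repeats no memory content, which bounds the number of nodes. □

**Lemma 5.3.** For $D=\{a\}$, the possibility problem is in PSPACE if $s=2$, and in NEXPTIME if $s=3$.

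**Proof:**
We may assume that $o$ has type $S$. Take a reduced grammar and its certificate, as in lemma 5.1. The chosen structures are $o$ and one structure $X$.

Case 1. $E=\{o,b\}$. Suppose that slot $i$ of $b$ has a type $b_j\ne S$. Then $j\ge i$, by length. So every structure of type $b_j$ contains a smaller one of the same type, which is impossible. Thus all argument nodes are 0. This node keeps the token of $o$, so the algorithm of lemma 5.2 need not store profiles of closed nodes. It then uses polynomial space.

Case 2. $E=\{o,b,c\}$. We show that there is a certificate of exponential size; it can then be guessed and checked.

Let $Y=b_p=c_q$ be the longest common residue of the two types. The tree consists of a *trunk*, formed by the residues of $Y$, and two branches $b_0,\dots,b_p$ and $c_0,\dots,c_q$. The argument of case 1 shows that all slots of $Y$ have type $S$, and that no slot of $b$ has a type $b_j$ with $j<p$. Hence each of the first $p$ slots of $b$ either has a trunk type or points to some $c_j$ with $j<q$. In the latter case we call it a *cross slot*. The same applies to $c$.

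A *$b$-phase* leads from $(i,j)$ to $(i',j')$, where $i\le i'$ and $j\le j'$, if:

- slots $j+1,\dots,j'$ of $c$ have trunk types,
- slots $i+1,\dots,i'$ of $b$ have trunk types or types among $c_j,\dots,c_{j'}$.

A *$c$-phase* is defined symmetrically. We claim that a sequence of phases leads from $(0,0)$ to $(p,q)$.

Let cross slot $i$ of $b$ point to $c_j$, and cross slot $j'$ of $c$ to $b_e$. Put the former before the latter if $j<j'$, and after it otherwise. By lemma 2.2 this condition is equivalent to $i\le e$. It is thus preserved when $j'$ increases or $i$ decreases, and so it merges the two lists of cross slots into one.

Cut this list into maximal runs belonging to the same entry. For a run of $b$, end the phase at $(i',j')$, where $i'$ is the last slot of the run and $j'+1$ is the first slot of the next run ($j'=q$ if there is none). Treat runs of $c$ symmetrically. If a slot in this run of $b$ points to $c_t$, then $t\le j'$, and $t$ is at least the last slot of the preceding run, if any. So we do obtain phases. A last phase without cross slots reaches $(p,q)$. This proves the claim.

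Define the *rank* of a fact as the number of facts at $S$ or $Y$ reachable from it, itself included. Ranks are at most $2|Q|$, and they satisfy:

(R) the rank of a premise does not exceed that of the justified fact, and is smaller if the latter is at $S$ or $Y$.

Conversely, consider any tree of the above shape, with argument node $S$ along the trunk and with branches divided into phases. Suppose its facts have justifications and carry numbers satisfying (R). Then the two ordering requirements on certificates hold automatically:

- To number the nodes, take the trunk from $S$ to $Y$, then the phases from last to first. Within a $b$-phase take the nodes of $c$ before those of $b$, and conversely in a $c$-phase, always moving away from the root.
- By (R), a dependency cycle avoids $S$ and $Y$. List the other nodes thus: the trunk from $Y$ towards $S$, then $b_0,c_0$, then the phases from first to last. Within a $b$-phase again take $c$ before $b$, and conversely, now moving towards the root. Every dependency edge between these nodes goes backwards in the list, so there is no cycle.

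The *signature* of a node records the states of its facts, their ranks, and whether the node is $S$ or $Y$. The number $M$ of signatures is exponential. Two operations preserve justifications and (R). We may replace an argument node by one with the same signature. We may also contract the path between two nodes with the same signature, if no remaining node has its argument strictly inside this path. The merged node keeps the justifications of the end farther from the root, and the parent, argument and direction of the other end.

If the pair of signatures at some phase boundary recurs at a later boundary, contract both branches between them. After repeating this, at most $M^2$ phases remain.

Now consider each segment separately, that is, the trunk or the part of one branch within one phase. Mark its two ends and one node of each signature occurring in it. Redirect all references to its unmarked nodes to its marked nodes. Between consecutive marked nodes, contract all repetitions of signatures. This preserves the phases and leaves $O(M^2)$ nodes in each segment. We obtain a certificate with $O(M^4)$ nodes. □

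## 6. Main results

Completeness below refers to polynomial-time many-one reductions. If $k|\Sigma|=1$, then $\mathrm{UA}_k(\{a\})=\{a\}$. The remaining cases are as follows.

**Theorem 6.1.** Fix $k$, $\Sigma$ and $a\in\Sigma$. The problem whether a given pattern accepts some structure from $\mathrm{UA}_k(\{a\})$ is:

(i) PSPACE-complete, if $k|\Sigma|=2$,

(ii) NEXPTIME-complete, if $k|\Sigma|=3$,

(iii) EXPSPACE-complete, if $k|\Sigma|\ge4$.

The possibility problem remains in EXPSPACE when $\Sigma$, $D$ and $k$ (in unary) are part of the input.

**Proof:**
The lower bounds are lemmas 4.2 and 4.3. The upper bounds are lemmas 5.2 and 5.3. □

Case (iii) includes rigid grammars on four words, although for them membership in the upper approximation is a single unification problem. Since PSPACE $\ne$ EXPSPACE, case (iii) also has an unconditional consequence. The set $\mathrm{UA}_k(\{a\})$ cannot be defined in any formalism whose languages can be tested against a pattern in polynomial space.

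We next measure the smallest possible sentence of a given form.

**Theorem 6.2.** Let $k|\Sigma|\ge4$. There are patterns $\mathcal A_n$, of size polynomial in $n$, such that $\mathrm{UA}_k(\{a\})\cap L(\mathcal A_n)$ is nonempty and each of its members has at least $2^{2^{2^n}}$ leaves.

Conversely, for all $k,\Sigma,D,\mathcal A$, a nonempty set $\mathrm{UA}_k(D)\cap L(\mathcal A)$ has a member with at most $2^{2^{2^{P}}}$ leaves, where $P$ is a fixed polynomial in $k$, $|\Sigma|$ and the sizes of $D$ and $\mathcal A$.

**Proof:**
The second part follows from lemmas 5.1 and 5.2.

For the first, take one tile for each pair $x,y\in\{0,1\}$, with left edge $x$, bottom edge $y$, right edge $xy$ and top edge $x+y \bmod 2$. Colour the left and top sides of the rectangle 1, and the other two 0. Each row adds one to a binary number, without overflow. So there is exactly one tiling of width $N=2^n$. Its height is $h=2^N-1$, and its lines are pairwise different.

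Let $\mathcal A_n$ be given by lemma 4.2, and let $X$ belong to the intersection. Let $z_i$ be the least number of leaves of a substructure of $X$ with head $b$ whose arguments extend at least through the $i$-th symbol $\#$. Clearly $z_1\ge4$.

Let $2\le i\le h$. Row $i-1$ has links to a block spelling line $i-2$, and row $i$ has $N$ links to a block spelling line $i$. These are different blocks of the same word, so a separator lies between them. By lemma 2.2, this separator points to the end of row $i-1$, and the block of line $i$ lies after it. Each of the $N$ links of row $i$ therefore contains a structure with head $b$ extending through row $i-1$. Thus $z_i\ge2z_{i-1}$, and $z_h\ge2^{h+1}=2^{2^N}$. □

We turn to strings and the question raised in [1]. Let $K_{l,r}$ be the set of strings reducible to $a$ by the rule $a^lba^r\to a$. It is the language of any rigid grammar on $\{a,b\}$ in which $a$ has type $S$, and $b$ yields $S$ after taking $l$ arguments of type $S$ on the left and $r$ on the right.

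**Theorem 6.3.** For rigid grammars on $\{a,b\}$, the lower approximation determined by the single string $w=a^3ba^3ba^3$ equals $K_{2,3}\cap K_{3,2}$. It is not context-free.

**Proof:**
Let $w\in L(G)$, where $a$ has type $A$ and $b$ has type $B$. Some two adjacent letters combine, and they must be different. If $a$ takes $b$, then $A$ is too long to be an argument. All letters $a$ are then functors with the same direction, which is impossible, since $w$ begins and ends with $a$.

So $b$ takes $a$. Let $p\ge1$ be maximal such that slots $1,\dots,p$ of $B$ have type $A$, and put $C=B_p$. The types $B_0,\dots,B_{p-1}$ are longer than $A$ and $C$, so none of them is $S$ or a slot type.

Suppose that $A=A'/C$; the case $A=C\backslash A'$ is symmetric. Then only the letter $a$ has type $A$, and no further slot has this type. Each $b$ forms a string $a^iba^j$ of type $C$, with the same $i,j$, and each remaining $a$ is a functor looking right. The last letter of $w$ forces $j=3$, whence $i=0$. So $A,A,A,C,C$ must reduce to $S$. The first step gives $A,A,A',C$. If $A'=C$, the reduction stops at $C,C$. Otherwise it stops, at the latest, at $A,A'$. This is a contradiction.

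Hence $A$ cannot take $C$. Also $C$ cannot take $A$, by the choice of $p$. By induction, every typed structure has one of the types $A,B_0,\dots,B_p$. If $C\ne A$, such a structure contains at most one $b$. Therefore $C=A=S$, and $L(G)=K_{l,r}$ for some $l,r$.

Counting the letters of $w$ gives $l+r=5$. As $w$ must contain $a^lba^r$, we have $l,r\le3$. Indeed $w\to a^2ba^3\to a$ in $K_{2,3}$, and symmetrically in $K_{3,2}$. This proves the equality.

Represent $a^{g_0}ba^{g_1}\cdots ba^{g_t}$ by the sequence $g_0-4,\dots,g_t-4$. The rule of $K_{2,3}$ replaces adjacent entries $x\ge-2$, $y\ge-1$ by $x+y$, and the goal is the single entry $-3$. The rule of $K_{3,2}$ is its mirror image. Consider the regular set of strings represented by
$$1^e,\ -2,\ (-1)^i,\ 1^j,\ (-1)^m,\ -2,\ 1^f,\qquad e,i,j,m,f\ge1,$$
where exponents denote repetition.

Let such a string belong to $K_{2,3}$. The first entry $-2$ begins a block which at some time is merged with its left neighbour. This block has sum at least $-1$. So the partial sum of the sequence at the end of the block is at least $e-1\geq 0$. But the partial sums from that entry on are at most $\max(e-2,\ e-2-i+j,\ -3)$. Hence $j>i$. Symmetrically, membership in $K_{3,2}$ implies $j>m$.

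Conversely, let $i=m=n$, $j=n+1$ and $e+f=n$. Merge $(-1)^i,1^j$ into 1, and merge each $-2$ with the 1 on its right. This leaves $1^e,(-1)^{n+2},1^{f-1}$, which reduces to $-1,-1,-1$, that is, to $w$. So the string belongs to $K_{2,3}$ and, by symmetry, to $K_{3,2}$.

If the intersection were context-free, a finite transducer would turn it into a context-free subset of $\{x^iy^jz^m: j>i,\ j>m\}$ containing all $x^ny^{n+1}z^n$ with $n\ge2$. Apply the pumping lemma to such a string with large $n$. If the pumped factors contain $y$, they miss $x$ or $z$, and pumping down leaves the set. Otherwise pumping up does. This is a contradiction. □

The exponential-space bound of theorem 6.1 also holds for samples of strings and patterns given by word automata. Indeed, the structures whose underlying strings are accepted by a word automaton form a regular tree language [8], with pairs of states as states, so lemma 5.2 applies. Our lower bounds in section 4 use functor indices to carry data. We do not know whether the possibility problem remains EXPSPACE-hard for rigid grammars when only strings are available.
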